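# Smallest extensions for matroid matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal M$ be a matroid. We ask how many elements must be added to $\mathcal M$ to make Lovász' min-max formula for matroid matching valid. Makai showed that polynomially many suffice for $(k,l)$-count matroids with fixed $k$ and $l$, and that none are needed for the 2-dimensional rigidity matroid of $K_n$. We prove that for fixed $d\ge4$, the smallest matroid that satisfies the formula and contains the $d$-dimensional rigidity matroid of $K_n$ has $2^{\Theta(n^2\log n)}$ elements. Thus a full linear space is optimal up to a constant factor in the exponent. If the formula is required only for pairs of edges of $K_n$, then $2^{\Omega(n\log n)}$ elements are still needed. We also determine the exact minimum for the $(k,l)$-matroid of any hypergraph containing all $s$-subsets ($s\ge 2$, $s>l/k$) of a sufficiently large vertex-set. There, Makai's extension is optimal among all matroid extensions.

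## 1 Introduction

The min-max formula of matroid matching depends on elements that do not occur in the problem itself. All matroids in this paper are finite. Let $\mathcal M$ have ground-set $E$, rank-function $r_{\mathcal M}$ and span-function $\mathrm{sp}_{\mathcal M}$. For $A\subseteq\binom E2$, let $\nu_{\mathcal M}(A)$ be the largest number of disjoint pairs of $A$ with independent union. An *extension* of $\mathcal M$ is any matroid $\mathcal N$ whose restriction to $E$ is $\mathcal M$. Every extension gives the bound

$$\nu_{\mathcal M}(A)\le\min\Big(r_{\mathcal N}(Z)+\sum_{i}\Big\lfloor \frac{r_{\mathcal N/Z}(\bigcup A_i)}{2}\Big\rfloor\Big),\tag{1}$$

where $Z$ ranges over the flats of $\mathcal N$ and $(A_i)$ over the partitions of $A$. We call the extension *exact* if (1) holds with equality for every $A\subseteq\binom E2$. A matroid has the *matching property* if it is an exact extension of itself.

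The standard sufficient condition for this property uses double circuits. A *double circuit* is a union of circuits $U$ with $r(U)=|U|-2$. It has a *principal partition* into classes $U_1,\dots,U_t$ such that its circuits are exactly the sets $U-U_j$. A matroid has the *double circuit property* (DCP) if, for every double circuit with $t\ge3$ in every contraction, the spans of its circuits share a non-loop.

**Theorem 1.1** (Lovász [6, 7], Dress and Lovász [2]). *The DCP implies the matching property. The matroid of all vectors of a finite vector space has the DCP.*

Every linear matroid therefore has an exact extension, but a huge one. Dress and Lovász [2] showed that graphic and transversal matroids have combinatorially defined extensions with the DCP, and Hochstättler and Kern [4] derived the DCP from pseudomodularity. Makai [8] found small extensions for all count matroids.

To state his result, fix integers $k\ge1$ and $l\ge0$, and put $b(X)=\max(0,k|X|-l)$. In the *$(k,l)$-matroid* of a hypergraph $H=(V,E)$, a set of hyperedges is independent if each $X\subseteq V$ contains at most $b(X)$ of them. Write $l=ck+\delta$ with integers $c\ge0$ and $0\le\delta<k$, and let

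$$\mu_{c+1}=k-\delta,\qquad \mu_{c+2}=\max(0,(c+1)\delta-ck).$$

Let $m(S)$ be the multiplicity of $S\subseteq V$ as a hyperedge of $H$.

**Theorem 1.2** (Makai [8, Theorems 1.2 and 1.4]). *If $m(S)\ge\mu_{|S|}$ whenever $|S|\in\{c+1,c+2\}$, then the $(k,l)$-matroid of $H$ has the DCP.*

Let $\mathcal R_d(K_n)$ be the generic $d$-dimensional rigidity matroid of $K_n$. Theorem 1.2 shows that $\mathcal R_2(K_n)$ needs no new elements. Hewetson, Jackson, Nixon and Smith [3] observed that it would be preferable to embed rigidity matroids in a combinatorial matroid smaller than the full linear space. They proved that for $d\ge4$ and large $n$, the matroid $\mathcal R_d(K_n)$ itself has neither the DCP nor the matching property. This leaves room for a repair like Theorem 1.2, in which a few elements are added on each vertex-set of bounded size. Our main theorem excludes this, and every other substantial saving over the linear space.

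**Theorem 1.3.** *Fix $d\ge4$ and let $n\to\infty$.*

*(i) Every exact extension of $\mathcal R_d(K_n)$ has $2^{\Omega(n\log n)}$ elements.*

*(ii) Every extension of $\mathcal R_d(K_n)$ with the matching property has $2^{\Omega(n^2\log n)}$ elements.*

*(iii) Some extension of $\mathcal R_d(K_n)$ with the DCP has $2^{O(n^2\log n)}$ elements.*

The extensions in (i) and (ii) need not be representable, and they may have any rank. The same holds in our second theorem, which shows that the multiplicities in Theorem 1.2 are forced.

**Theorem 1.4.** *For integers $k\ge1$, $l\ge0$ and $s\ge2$ with $s>l/k$, there is an $n_0$ with the following property. Suppose that $|V|\ge n_0$ and that every $s$-subset of $V$ is a hyperedge of $H$. Then the minimum number of new elements in an exact extension of the $(k,l)$-matroid of $H$ is*

$$\sum_{S\subseteq V,\ |S|\in\{c+1,c+2\}}\max\big(0,\mu_{|S|}-m(S)\big).$$

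Section 2 collects preliminaries, and Section 3 specializes Theorem 1.4 to graphs. Section 4 proves a partial converse of Theorem 1.1, on which all our lower bounds rest. Theorems 1.3 and 1.4 are proved in Sections 5 and 6.

## 2 Preliminaries

The *nullity* of a set is its size minus its rank. Linear span is denoted by $\langle\cdot\rangle$. For $n\ge d$, the rank of $\mathcal R_d(K_n)$ is $dn-\binom{d+1}2$. We use three further standard facts.

**Claim 2.1** (see Whiteley [11, Section 11.1] and [9]).

*(i) Adding a vertex of degree at most $d$ preserves independence in $\mathcal R_d$.*

*(ii) If two independent graphs intersect in exactly one edge and its two ends, then their union is independent.*

*(iii) The rank of the cone over a graph $G$ in $\mathcal R_{d+1}$ is $|V(G)|$ plus the rank of $G$ in $\mathcal R_d$.*

We represent $\mathcal R_4$ in homogeneous coordinates. Give each vertex $v$ a vector $x_v\in\mathbb R^5$, with all coordinates algebraically independent. A *motion* assigns to each $v$ a vector $u_v\in\mathbb R^5$ with $u_v\cdot x_v=0$. The edge $vw$ is represented by the linear form

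$$[vw]=u_v\cdot x_w+u_w\cdot x_v$$

on motions. To recover the usual rigidity matrix, rescale so that $x_v=(\bar x_v,1)$, and write $u_v=(\bar u_v,-\bar u_v\cdot\bar x_v)$. Then $[vw]=-(\bar u_v-\bar u_w)\cdot(\bar x_v-\bar x_w)$. The *trivial* motions are $u_v=gx_v$ with $g$ skew-symmetric. We identify edges with their forms.

The next claim is an instance of the connection between bipartite frameworks and quadrics, due to Bolker and Roth [1] and Whiteley [10].

**Claim 2.2.** *Let $G$ consist of a complete bipartite graph with sides $X,Y$ and $t\le2$ disjoint edges inside the sides. Suppose that $|X|,|Y|\ge5$ and $|X|+|Y|+t=15$. Then every motion annihilated by the edges of $G$ is trivial. Hence $G$ has rank $4|V(G)|-10$ in $\mathcal R_4$.*

*Proof.* If $\sum_{a\in X}\lambda_ax_a=0$, then $\sum_a\lambda_au_a$ is orthogonal to $x_w$ for all $w\in Y$, so it is zero. Therefore some matrix $g$ satisfies $u_a=gx_a$ on $X$, and then $u_w=-g^{\mathsf T}x_w$ on $Y$.

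The quadratic form $Q(x)=gx\cdot x$ vanishes at every $x_v$. It also vanishes on $\langle x_v,x_w\rangle$ for each of the $t$ extra edges $vw$. The forms vanishing on these $t$ subspaces make up a space of dimension $15-3t$. Each of the other $15-3t$ vertices lowers this dimension by one, by genericity. So $Q=0$ and $g$ is skew-symmetric. □

For count matroids we need the following.

**Claim 2.3.** *A circuit $C$ of a $(k,l)$-matroid has $|C|=b(V(C))+1$. If $|V(C)|\ge c+2$, then all its degrees exceed $k$. Consequently, independence is preserved by adding a new vertex with at most $k$ hyperedges through it, provided these are distinct sets of size at least $c+1$.*

*Proof.* The first statement follows from minimality. If $|V(C)|\ge c+2$, then at most $b(V(C)-v)=b(V(C))-k$ hyperedges of $C$ avoid a given vertex $v$. A circuit on $c+1$ vertices consists of at least two copies of one set. Together these give the last statement. □

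## 3 Special cases

### 3.1 Complete graphs

Let $H=K_n$ with $n$ large. By Theorem 1.4, the minimum number of new elements is

$$(k-l)\,n+\max(0,l-1)\tbinom n2\qquad\text{if }0\le l<k,$$

$$(2k-l-1)\tbinom n2+\max(0,2l-3k)\tbinom n3\qquad\text{if }k\le l<2k.$$

It vanishes only for $(k,l)=(1,1)$ and $(2,3)$. So in this range, the cycle matroid and the plane rigidity matroid are the only count matroids of large complete graphs with the matching property.

### 3.2 Complete multigraphs

If $3k/2<l<2k$, then parallel edges cannot replace Makai's hyperedges of size three. Every complete multigraph on sufficiently many vertices needs at least $(2l-3k)\binom n3$ new elements. The introduction of [5] quotes Makai's theorem for full count matroids of multigraphs with $0\le l<2k$. In that form it needs the restriction $2l\le3k$.

## 4 Structure of double circuits

If a matroid has spare rank, then every exact extension contains the flat predicted by each double circuit.

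**Theorem 4.1.** *Let $\mathcal N$ be an exact extension of $\mathcal M$. Let $U$ be a double circuit of $\mathcal M$ with classes $U_1,\dots,U_t$, and suppose that $r(\mathcal M)\ge2|U|$. Then $\mathcal N$ has a flat $Z$ of rank $t-2$ such that, for every $j$, we have $Z\subseteq\mathrm{sp}_{\mathcal N}(U-U_j)$ and $U_j$ is a circuit of $\mathcal N/Z$.*

Here the elements of $Z$ are regarded as loops of $\mathcal N/Z$.

*Proof.* Add one element to each class of odd size, choosing the added elements to be distinct and independent in $\mathcal M/U$. This gives disjoint even sets $G_j\supseteq U_j$. Their union $G$ has nullity 2 and the same circuits as $U$. Put $|G|=2q$ and $A=\bigcup_j\binom{G_j}2$.

Every $G-G_j$ is dependent. So a matching misses elements of two different sets $G_j$, and by parity it misses at least two elements of each. Thus $\nu_{\mathcal M}(A)\le q-2$. Take $Z$ and $(A_i)$ attaining equality in (1). Put $\rho=r_{\mathcal N}(Z)$, and let $\eta$ denote nullity in $\mathcal N/Z$.

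Let $\Pi\subseteq A$ be any partition of $G$ into pairs, and let $X_i=\bigcup(\Pi\cap A_i)$. Then

$$q-2\ \ge\ \rho+\sum_i\Big\lfloor\frac{|X_i|-\eta(X_i)}2\Big\rfloor=\rho+q-\sum_i\Big\lceil\frac{\eta(X_i)}2\Big\rceil .$$

Hence

$$\rho+2\le\sum_i\lceil\eta(X_i)/2\rceil\le\sum_i\eta(X_i)\le\eta(G)\le\rho+2.$$

Equality holds throughout, so $\eta(G)=\rho+2$ and exactly $\rho+2$ of the sets $X_i$ contain a circuit of $\mathcal N/Z$. A set that contains as many disjoint circuits as its nullity has no other circuits. Thus the circuits of $\mathcal N/Z$ in $G$ are pairwise disjoint, and no pair of $\Pi$ meets two of them. Every pair of $A$ belongs to some $\Pi$. Therefore each $G_j$ meets at most one of these circuits.

Each $U-U_i$ is a union of circuits of $\mathcal N/Z$. It follows that $U_j$ lies in a single such circuit, and that this circuit is contained in $U-U_i$ for all $i\ne j$. It therefore equals $U_j$. There are no further circuits in $G$, so $t=\rho+2$.

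Finally, $U-U_j$ has nullity $1$ in $\mathcal N$ and nullity $t-1=\rho+1$ in $\mathcal N/Z$. This means that it spans $Z$. □

**Claim 4.2.** *Let $\mathcal N$ be an exact extension of $\mathcal M$. Let $B,P_1,P_2,P_3$ be disjoint sets of elements of $\mathcal M$, of total size at most $r(\mathcal M)/2$. Suppose that $B\cup\bigcup_{j\in J}P_j$ has nullity $|J|-1$ for every nonempty $J\subseteq\{1,2,3\}$. Then some non-loop of $\mathcal N/B$ is spanned in $\mathcal N/B$ by each of $P_1,P_2,P_3$.*

*Proof.* The circuits in $B\cup P_1\cup P_2\cup P_3$ have a double circuit $U$ as their union. For each $j$, exactly one of them avoids $P_j$, and it meets both other sets $P_i$. Write this circuit as $U-U_j$. Then $U_1,U_2,U_3$ are distinct classes, and $\emptyset\ne U\cap P_j\subseteq U_j\subseteq B\cup P_j$.

Take $Z$ from Theorem 4.1. Since $U_1$ is a circuit of $\mathcal N/Z$ and $B\cup P_1$ is independent, $B$ does not span $Z$. On the other hand, both $B\cup P_1\cup P_2$ and $B\cup P_1\cup P_3$ span $Z$. By submodularity their spans meet in rank at most $|B|+|P_1|$, so they meet in $\mathrm{sp}_{\mathcal N}(B\cup P_1)$. The same applies to $P_2$ and $P_3$. Any element of $Z-\mathrm{sp}_{\mathcal N}(B)$ will do. □

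## 5 Rigidity matroids

We make sparse graphs compute linear forms, in the tradition of von Staudt's constructions. Three separate graphs computing the same form will then force a new element, by Claim 4.2. The main difficulty is to obtain identical coefficients in the three graphs although all vertices are generic. Until Section 5.3 we work in $\mathcal R_4$.

### 5.1 Bodies and cables

A *body* has a *hub* $o$, a set $F$ of five *front* vertices, and a set $F'$ of five *back* vertices. Its edges are the 30 edges between $F+o$ and $F'$. Define nonzero numbers $\lambda_v$ by $x_o+\sum_{v\in F}\lambda_vx_v=0$.

As in Claim 2.2, a motion annihilated by the body satisfies $u_o+\sum_{v\in F}\lambda_vu_v=0$. So for every vertex $w$ outside the body,

$$[ow]+\sum_{v\in F}\lambda_v[vw]\equiv0\quad\text{modulo the edges of the body.}\tag{2}$$

We say that $w$ *taps* the body at $v\in F$ if it is joined to the four vertices of $F-v$. Modulo the body and these four edges,

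$$[ow]+\lambda_v[vw]\equiv0.\tag{3}$$

Fix vertices $o_0,o_1,o_2$. Let $B$ consist of the triangle on them and of bodies of the following two kinds. Apart from $o_1$ and $o_2$, these bodies are vertex-disjoint, and none contains $o_0$.

* A *cell of type* $j\in\{1,2\}$ has hub $o_j$ and ten private vertices. For each front vertex $v$, put $\sigma_v=\lambda_v[o_0v]$.
* A *converter* has hub $o_1$, has $o_2$ as a front vertex, and has nine private vertices. Its *gain* is $\gamma=-\lambda_{o_2}$.

The gain of a converter equals $\varphi(x_{o_1})/\varphi(x_{o_2})$, where $\varphi$ is a nonzero linear function vanishing on its four private front vectors. This is a nonconstant rational function of those vectors. Hence the gains of the converters are algebraically independent over $\mathbb Q$.

By (2), each cell satisfies

$$\sum_{v\in F}\sigma_v\equiv0\pmod{\langle B\rangle}.\tag{4}$$

Let $v,v'$ be front vertices of different cells, with hubs $o,o'$. If the types differ, choose the names so that $o=o_1$ and $o'=o_2$. A *cable* from $v$ to $v'$ is the edge-set built as follows.

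1. Take five new bodies, called *relays*, with hubs $o_0,o,o_0,o',o_0$ and ten new vertices each. Choose a front vertex $y_i$ in the $i$-th relay. Put $y_0=v$ and $y_6=v'$.
2. For $0\le i\le5$, let $y_{i+1}$ tap the body of $y_i$ at $y_i$, and let $y_i$ tap the body of $y_{i+1}$ at $y_{i+1}$.
3. If $o\ne o'$, let $y_3$ also tap one converter at $o_2$.

If $o=o'$, the cable $C$ is *plain*. It has $5\cdot30+12\cdot4=198$ edges, and its *equation* is $\ell_C=\sigma_v-\sigma_{v'}$. Otherwise it has 202 edges, and its equation is $\ell_C=\sigma_v-\gamma\sigma_{v'}$, where $\gamma$ is the gain of its converter.

The next claim says that cables impose their equations on the forms $\sigma_v$, and nothing else.

**Claim 5.1.** *Take any family of cables with disjoint sets of new vertices, such that each cell and each converter is used by at most three cables. Then $B$ is independent, and the following hold modulo $\langle B\rangle$.*

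*(i) The relations (4) generate all linear relations among the forms $\sigma_v$.*

*(ii) Let $\Sigma$ be the span of the forms $\sigma_v$. There are subspaces $W_C$ with $\langle C\rangle=\langle\ell_C\rangle\oplus W_C$ such that the sum of $\Sigma$ and all the $W_C$ is direct.*

*Proof.* **The equations.** In a cable $C$, let $h_i$ be the hub of the body of $y_i$, and let $\lambda_i$ be the coefficient of $y_i$ there. Two applications of (3) give

$$\lambda_i[h_{i+1}y_i]\equiv-\lambda_i\lambda_{i+1}[y_iy_{i+1}]\equiv\lambda_{i+1}[h_iy_{i+1}]\pmod{\langle B\cup C\rangle}.\tag{5}$$

We have $h_{i-1}=h_{i+1}$ for $i=1,2,4,5$. Chaining (5) therefore gives $\sigma_v\equiv\lambda_3[oy_3]$ and $\sigma_{v'}\equiv\lambda_3[o'y_3]$. If a converter is tapped, then (3) also gives $[o_1y_3]\equiv\gamma[o_2y_3]$. In both cases $\ell_C\in\langle B\cup C\rangle$.

**An independent graph.** Let $G$ consist of $B$, the edges from $o_0$ to four front vertices of each cell, and the following edges for each cable:

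* $oy_1$ and the four edges by which $y_1$ taps the cell of $v$;
* $o'y_5$ and the four edges by which $y_5$ taps the cell of $v'$;
* $o_0y_2,\ y_1y_2,\ y_2y_3$ and $o_0y_4,\ y_3y_4,\ y_4y_5$;
* $oy_3$ and, if present, the four edges by which $y_3$ taps a converter.

A cable contributes 17 or 21 edges, that is, $|C|-181$. By (5), the edges of $G$ lie in the span of $B$, the cables and the forms $\sigma_v$.

To see that $G$ is independent, first delete all the vertices $y_2$ and $y_4$, which have degree 3. Then delete the vertices $y_3$ of plain cables, which now have degree 1. What remains is the triangle $o_0o_1o_2$ with one piece attached for each cell and each converter. Each piece meets the rest in a single edge of the triangle. By Claim 2.1, it suffices to show that the pieces are independent. Adding vertices if necessary, we may assume that each piece contains three cable vertices.

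The piece of a cell with hub $o$ consists of the body and four further vertices, one of which is $o_0$. Each of the four is joined to five vertices of $F+o$, and by (2) its sixth edge is spanned too. So the piece spans $K_{6,9}$, which has rank 50 by Claim 2.2. It has $30+4\cdot5=50$ edges, so it is independent.

Similarly, the piece of a converter spans $K_{6,8}$ plus the edge $o_1o_2$. This graph has rank 46 by Claim 2.2, and the piece has $30+3\cdot5+1=46$ edges. Thus $G$ is independent.

**The relays.** Consider the relay of $y_i$. Call its nine vertices other than $h_i$ and $y_i$ *inner*. They are incident with 38 edges, namely those of the relay and of the taps by $y_{i-1}$ and $y_{i+1}$.

Let $u$ be a motion supported on the inner vertices and annihilated by these 38 edges. It is also annihilated by every edge within $\{h_i,y_i,y_{i-1},y_{i+1}\}$. Claim 2.2 applies to the resulting $K_{6,7}$ with the extra edges $h_iy_i$ and $y_{i-1}y_{i+1}$. So $u$ is trivial on these 13 vertices. It vanishes at four of them, and a nonzero skew-symmetric matrix has rank at least 2. Hence $u=0$.

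Thus 36 of the 38 edges are independent even as forms on the motions supported on the inner vertices. No edge of $G$, and none of the 38 edges belonging to another relay, meets these vertices. So $G$ stays independent when we add 36 such edges for every relay, that is, 180 edges for every cable.

**Conclusion.** The independence of $G$ shows that $B$ is independent and proves (i). Moreover, the union of the cables has rank at least $\sum_C(|C|-1)$ modulo $B$ and $\Sigma$. By (i), $\ell_C$ is a nonzero element of $\Sigma$, so a complement $W_C$ of it in $\langle C\rangle$ has dimension at most $|C|-1$. This proves (ii). □

### 5.2 Computing a form three times

Let $L\ge2$. Put into $B$ converters with gains $\gamma_1,\dots,\gamma_{2L}$, and let

$$\Xi=\Big\{\sum_{i=1}^L\gamma_i/\gamma_{L+\pi(i)}:\ \pi\text{ is a permutation of }\{1,\dots,L\}\Big\}.$$

By algebraic independence, $|\Xi|=L!$.

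Also put into $B$ a family of $4L+1$ cells of type 1, and choose one form $\sigma_v$ in each. These forms are the *terminals*, and $T$ denotes their set. They are scalar multiples of edges, and they are independent modulo $B$. Let $\mathcal A$ consist of the following forms:

* $f-\xi e$, where $e,f$ are distinct terminals and $\xi\in\Xi\cup\{1\}$;
* sums of two or more distinct terminals.

We compute these forms using further cells, joined by cables. To *ground* a front vertex $v$ means to add the edge $o_0v$, which imposes $\sigma_v=0$. Plain cables pass values from cell to cell, and we have three operations.

* *Copying.* A cell with three cables at the same front vertex makes two copies of a value. Its other four variables are unused, so (4) imposes no constraint.
* *Adding.* A cell with two grounded front vertices and one cable at each of the others turns values $x,y$ into $-(x+y)$. Grounding one input gives negation.
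* *Multiplying.* Passing into a cell of type 2 through converter $j$, and out of the same front vertex through converter $i$, multiplies a value by $\gamma_i/\gamma_j$.

A *program* for $a\in\mathcal A$ takes each terminal occurring in $a$ through one cable, computes $a$ by these operations, and grounds the result. For $f-\xi e$ with $\xi\in\Xi$, it makes $L$ copies of $e$, multiplies the $i$-th by $\gamma_i/\gamma_{L+\pi(i)}$, and subtracts their sum from $f$.

Every program uses $O(L)$ cells and cables. It uses each converter and each terminal cell at most once, and each other cell at most three times. An assignment of values to the terminals extends to a solution of its equations exactly when $a=0$. So the only combinations of terminals implied by these equations are the multiples of $a$.

Complete $B$ by three disjoint *regions*, each with enough cells for any one program. Reserve for each region its own vertices for cables. Altogether $O(L)$ vertices are used. For $\alpha\in\{1,2,3\}$ and $a\in\mathcal A$, build a program for $a$ in region $\alpha$. Let $P_\alpha(a)$ be a basis, modulo $B$, of its cable edges and grounding edges.

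**Claim 5.2.** *Let $a_1,a_2,a_3\in\mathcal A$, $J\subseteq\{1,2,3\}$ and $T'\subseteq T$. The rank of $T'\cup\bigcup_{\alpha\in J}P_\alpha(a_\alpha)$ modulo $B$ is*

$$\dim\langle T',\,a_\alpha:\alpha\in J\rangle+\sum_{\alpha\in J}\big(|P_\alpha(a_\alpha)|-1\big).\tag{6}$$

*Proof.* The three programs together satisfy the hypothesis of Claim 5.1. Hence $\langle P_\alpha(a_\alpha)\rangle$ is the direct sum of the span of the program's equations and its own spaces $W_C$. In particular, it meets $\langle T\rangle$ in $\langle a_\alpha\rangle$. Modulo $\langle T\rangle$, the equations of different programs involve disjoint sets of cells. By Claim 5.1, the images of the three spaces modulo $\langle T\rangle$ therefore form a direct sum. This gives (6). □

### 5.3 Proof of Theorem 1.3

If $d>4$, take $d-4$ more vertices, and add to $B$ all edges joining them to each other and to the vertices used so far. By Claim 2.1(iii), $B$ is independent in $\mathcal R_d$ and (6) remains valid.

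Choose $L=\Theta(n)$ so that at most $n/3$ vertices are used. Each set to which we apply Claim 4.2 has nullity 2 and is spanned by edges on these vertices. Its size is thus at most $dn/3+2$, so the size hypothesis holds for large $n$.

Let $\mathcal N$ be an exact extension of $\mathcal R_d(K_n)$. From now on, $r$ and $\mathrm{sp}$ refer to $\mathcal N/B$. For $a\in\mathcal A$, apply (6) with $a_1=a_2=a_3=a$. Claim 4.2 then gives a non-loop $z(a)$ that is spanned by each of $P_1(a),P_2(a),P_3(a)$. Any three of these elements behave like the corresponding forms.

**Claim 5.3.** *Each $z(a)$ lies in $\mathrm{sp}(T)$. With the notation of Claim 5.2,*

$$r\big(T'\cup\{z(a_\alpha):\alpha\in J\}\big)=\dim\langle T',\,a_\alpha:\alpha\in J\rangle.$$

*Proof.* By (6) and submodularity, the spans of $T\cup P_1(a)$ and $T\cup P_2(a)$ meet in rank at most $|T|$. So $z(a)\in\mathrm{sp}(T)$.

Delete one element from $P_\alpha(a_\alpha)$ to get a set $P'_\alpha$ such that $P'_\alpha+z(a_\alpha)$ has the same span as $P_\alpha(a_\alpha)$. By (6) with $T'=T$, the union of the sets $P'_\alpha$ is independent modulo $\mathrm{sp}(T)$. Hence the rank in (6) equals $r(T'\cup\{z(a_\alpha):\alpha\in J\})+\sum_{\alpha\in J}|P'_\alpha|$. □

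*Proof of (i).* Fix distinct terminals $e,f$. By Claim 5.3, the elements $z(f-\xi e)$ with $\xi\in\Xi$ are distinct. There are $L!=2^{\Omega(n\log n)}$ of them. □

*Proof of (ii).* Now $\mathcal N$ is an exact extension of itself, so Claim 4.2 also applies to the elements $z(a)$. Name the terminals $e_0,e_1,\dots,e_L$ and $f_{j,i}$, where $1\le j\le3$ and $1\le i\le L$. For $\boldsymbol\xi=(\xi_1,\dots,\xi_L)\in\Xi^L$, put

$$D_j=\{z(f_{j,i}-\xi_ie_i):1\le i\le L\},\qquad g_j=z\Big(e_0+\sum_if_{j,i}\Big),\qquad Q_j=D_j+g_j.$$

We determine the ranks of the unions of the $Q_j$ by repeated use of Claim 5.3.

The set $D_1\cup D_2\cup D_3$ lies in $\mathrm{sp}(T-e_0)$. Together with $e_1,\dots,e_L$ it spans this flat, which has rank $4L$. So it consists of $3L$ independent elements. The elements $g_j$ are distinct and lie outside this flat.

For $j\ne j'$, the set $D_j\cup D_{j'}$ spans every $z(f_{j',i}-f_{j,i})$. In the sum defining $g_j$, replace $f_{j,i}$ by $f_{j',i}$ for one index $i$ at a time. At each step the new element is spanned by the previous one and $z(f_{j',i}-f_{j,i})$. Hence $g_{j'}\in\mathrm{sp}(Q_j\cup D_{j'})$.

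It follows that $\bigcup_{j\in J}Q_j$ has nullity $|J|-1$ for every nonempty $J$. Claim 4.2 gives a non-loop $y(\boldsymbol\xi)$ spanned by each $Q_j$.

This element is not in $\mathrm{sp}(T-e_0)$. Otherwise, since $g_j\notin\mathrm{sp}(T-e_0)$, it would be spanned by both $D_1$ and $D_2$. That is impossible, because these sets are disjoint and their union is independent.

Suppose now that $y=y(\boldsymbol\xi)=y(\boldsymbol\xi')$ and $\xi_i\ne\xi'_i$. Put $T'=T-\{e_0,e_i,f_{1,i}\}$. Then $y$ is spanned by each of

$$T'\cup\{g_1,\,z(f_{1,i}-\xi_ie_i)\}\qquad\text{and}\qquad T'\cup\{g_1,\,z(f_{1,i}-\xi'_ie_i)\}.$$

By Claim 5.3, the three displayed elements are independent modulo $T'$, so $y\in\mathrm{sp}(T'+g_1)$. Also $y\in\mathrm{sp}(Q_2)\subseteq\mathrm{sp}(T-f_{1,i})$, and this flat contains $T'$ but not $g_1$. Hence $y\in\mathrm{sp}(T')\subseteq\mathrm{sp}(T-e_0)$, a contradiction.

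So $\mathcal N$ has at least $(L!)^L=2^{\Omega(n^2\log n)}$ elements. □

*Proof of (iii).* The matroid $\mathcal R_d(K_n)$ has at most $n^{2dn}$ bases. For each, choose a nonzero minor of the generic rigidity matrix that witnesses its independence. This minor is an integer polynomial of degree at most $dn$, with coefficients of absolute value at most $(4d)^{dn}$.

Take a prime $q$ with $n^{3dn}\le q\le2n^{3dn}$. For large $n$, the product of the chosen minors is nonzero modulo $q$ and has degree less than $q$. So it is nonzero at some point over $\mathbb F_q$. Evaluating the matrix there preserves all bases and all dependencies. Thus $\mathcal R_d(K_n)$ is a restriction of the matroid of $\mathbb F_q^{dn}$, which has $2^{O(n^2\log n)}$ elements and has the DCP by Theorem 1.1. □

## 6 Count matroids

Let $\mathcal M$ be the matroid in Theorem 1.4, and let $\mathcal N$ be an exact extension. Write $E[X]$ for the set of hyperedges contained in $X$. When computing ranks in $\mathcal M$, we may temporarily add auxiliary hyperedges to $H$.

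Since $s\ge2$, the $s$-subsets of a sufficiently big set are dependent. A circuit $C$ among them has at least $s+1\ge c+2$ vertices. By Claim 2.3 it has rank $b(V(C))$, and its degrees exceed $k$. We can therefore add vertices one at a time, each with $k$ distinct $s$-sets. So there is a $t_0\ge(l+1)(s-1)$, depending only on $k,l,s$, such that $r_{\mathcal M}(E[X])=b(X)$ whenever $|X|\ge t_0$. Call such sets *large*, and put $\Phi(X)=\mathrm{sp}_{\mathcal N}(E[X])$.

**Claim 6.1.** *If $X$ and $Y$ are large, then $r_{\mathcal N}(\Phi(X)\cap\Phi(Y))\le b(X\cap Y)$. In particular, $\Phi(X)\cap\Phi(Y)=\Phi(X\cap Y)$ if $X\cap Y$ is large too.*

*Proof.* Let $I$ consist of $b(X\cap Y)$ auxiliary copies of $X\cap Y$. Both $E[X]$ and $E[Y]$ span $I$. Extend $I$ by members of $E[X]$ to an independent set $I_X$ of size $b(X)$, and define $I_Y$ in the same way. Then $I_X\cap I_Y=I$.

The number of members of $I_Y-I$ inside a vertex-set $W$ is at most

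$$b\big((W\cap Y)\cup(X\cap Y)\big)-b(X\cap Y)\le k|W-X|.$$

If $W$ contains a member of $I_X$, then it contains at most $k|W\cap X|-l$ of them, and hence at most $b(W)$ members of $I_X\cup I_Y$. Otherwise the same bound follows from the independence of $I_Y$. So $I_X\cup I_Y$ is independent, and $r_{\mathcal M}(E[X]\cup E[Y])\ge b(X)+b(Y)-b(X\cap Y)$. Submodularity in $\mathcal N$ finishes the proof. □

Call $S\subseteq V$ *relevant* if $|S|=c+1$, or if $|S|=c+2$ and $\mu_{c+2}>0$. In the second case $\delta\ge1$, so in both cases $|S|\le l+1\le k|S|$. Let $K_S$ be the intersection of the flats $\Phi(X)$ over all large $X\supseteq S$.

**Claim 6.2.** *If $|V|$ is sufficiently large, then $r_{\mathcal N}(K_S)=b(S)$ for every relevant $S$.*

*Proof.* Put $\beta=b(S)$. Two large sets meeting in $S$ give the upper bound, by Claim 6.1. For the lower bound, we construct a double circuit with $\beta+2$ classes.

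Take a set $R$ of $t_0$ vertices outside $S$, and a basis $B_R$ of $E[R]$. Choose a set $D$ of $l+1$ hyperedges, each with one vertex in $S$ and $s-1$ vertices in $R$. Make them pairwise disjoint within $R$, with each vertex of $S$ lying in at least one and at most $k$ of them. By Claim 2.3, $B_R\cup D$ is independent.

Let $I$ consist of $\beta$ auxiliary copies of $S$. The set $B_R\cup D\cup I$ has $b(R\cup S)+1$ members, so it is dependent. Choose $J\subseteq B_R\cup D$ minimal such that $J\cup I$ is dependent. Every circuit in $J\cup I$ contains $J$, so there is only one. It meets $I$, and by symmetry it contains $I$. Thus $J\cup I$ is a circuit, and $|J|=k|R'|+1$, where $R'=V(J)-S$.

If $J\subseteq D$, then $|J|\le|R'|$, which is false. So $J$ meets $B_R$, and then $|J\cap B_R|\le k|R'|-l$. This forces $D\subseteq J$. In particular, $J$ covers $S$.

Take copies $J_1,\dots,J_{\beta+2}$ of $J$ in $H$ that agree on $S$ and have disjoint private vertex-sets $R_j$. To ensure that they exist, choose $B_R$ above to consist of $s$-sets. Let $U$ be their union. Counting shows that $U$ has nullity at least 2 and that each $U-J_j$ is dependent.

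We claim that deleting one hyperedge from each of two different copies makes $U$ independent. Fix a vertex-set $W$. Since $J_j\cup I$ is a circuit, a proper subset of $J_j$ has at most $k|W\cap R_j|$ members inside $W$, and $J_j$ itself has at most one more.

* If $S\subseteq W$, then the total is at most $\sum_jk|W\cap R_j|+\beta\le b(W)$, because only $\beta$ copies are intact.
* If $S\not\subseteq W$, then no copy lies entirely inside $W$. Any copy that contributes at all contributes at most $k|W\cap R_j|+k|W\cap S|-l$, by its independence. Use this bound for one contributing copy, and $k|W\cap R_j|$ for the others. Again the total is at most $b(W)$.

So $U$ is a double circuit with classes $J_j$. Its size is bounded in terms of $k,l,s$, so Theorem 4.1 applies when $|V|$ is sufficiently large. It gives a flat $Z$ of rank $\beta$ spanned by each $U-J_j$. For every large $X\supseteq S$, Claim 6.1 yields

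$$Z\subseteq\bigcap_j\Phi\Big(X\cup\bigcup_{i\ne j}R_i\Big)=\Phi(X).$$

Hence $Z\subseteq K_S$. □

*Proof of Theorem 1.4.* Adding the missing hyperedges gives an exact extension with the stated number of new elements, by Theorems 1.2 and 1.1.

For the lower bound, let $S$ and $S'$ be distinct relevant sets. Apply Claim 6.1 to large supersets of them that meet in $S\cap S'$. Together with Claim 6.2, this shows that either $K_S\cap K_{S'}$ contains only loops, or $S\cap S'$ is relevant and $K_S\cap K_{S'}=K_{S\cap S'}$.

Let $K_S^*$ be the set of non-loops of $K_S$ that lie in no $K_{S'}$ with $S'\subsetneq S$ relevant. By the previous paragraph, the sets $K_S^*$ are pairwise disjoint. If $|S|=c+1$, then $|K_S^*|\ge b(S)=\mu_{c+1}$. If $|S|=c+2$, then

$$|K_S^*|\ge b(S)-(c+2)\mu_{c+1}=(c+1)\delta-ck=\mu_{c+2}.$$

By Claim 2.3, a non-loop hyperedge in $\Phi(X)$ is contained in $X$. So a hyperedge in $K_S^*$ is contained in $S$. It cannot be a proper subset $S'$, since it would then lie in $K_{S'}$. Thus $K_S^*$ contains at most $m(S)$ old elements, and at least $\mu_{|S|}-m(S)$ new ones. Summing over the relevant sets proves the theorem. □

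## 7 Open Questions

For extensions with the matching property, Theorem 1.3 determines the order of the exponent. For exact extensions it leaves a gap between $n\log n$ and $n^2\log n$. Does every linear matroid with $m$ elements and rank $r$ have an exact extension with $m^{O(r)}$ elements? A positive answer would make part (i) tight as well.

Our construction depends on identity (2), which holds for rigidity matrices. It would be interesting to know whether the generic cofactor matroids of [11], in dimensions at least four, have exact extensions of polynomial size.

## References

[1] E. D. Bolker and B. Roth. When is a bipartite graph a rigid framework? *Pacific J. Math.*, 90:27–44, 1980.

[2] A. Dress and L. Lovász. On some combinatorial properties of algebraic matroids. *Combinatorica*, 7:39–48, 1987.

[3] J. Hewetson, B. Jackson, A. Nixon and B. Smith. $k$-fold circuits and coning in rigidity matroids. arXiv:2508.18838.

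[4] W. Hochstättler and W. Kern. Matroid matching in pseudomodular lattices. *Combinatorica*, 9:145–152, 1989.

[5] B. Jackson, A. Nixon and B. Smith. The $k$-fold circuit property for matroids. arXiv:2412.14782.

[6] L. Lovász. Matroid matching and some applications. *J. Combin. Theory Ser. B*, 28:208–236, 1980.

[7] L. Lovász. Selecting independent lines from a family of lines in a space. *Acta Sci. Math. (Szeged)*, 42:121–131, 1980.

[8] M. Makai. Matroid matching with Dilworth truncation. EGRES Technical Report TR-2005-11, 2005.

[9] W. Whiteley. Cones, infinity and 1-story buildings. *Structural Topology*, 8:53–70, 1983.

[10] W. Whiteley. Infinitesimal motions of a bipartite framework. *Pacific J. Math.*, 110:233–255, 1984.

[11] W. Whiteley. Some matroids from discrete applied geometry. In *Matroid Theory*, Contemp. Math. 197, pages 171–311. Amer. Math. Soc., 1996.
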